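# When Is a Constant Action Optimal? An Exact Feedback Threshold for Dynamical Bandits with Quadratic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Dynamical Linear Bandit, a hidden state evolves linearly, only the reward is observed, and a constant action is optimal among all policies. This property lets a bandit algorithm solve a partially observable control problem, and it has been attributed to the linearity of the reward. We add to the reward an action–state interaction and a quadratic action cost. Actions now determine what is learned about the state, so the problem becomes one of dual control. When the best constant action is uninformative, we prove that it remains optimal **if and only if** the reward noise is at least a threshold $\sigma_c$. In every dimension, $\sigma_c$ is given by one linear matrix inequality. We then determine how feedback acquires value. For almost every such system, its value is $\exp(-(K+o(1))/\sqrt\delta)$ as $\delta=\sigma_c^2/\sigma^2-1\downarrow0$, with an explicit constant $K$. When the constant action is informative, the same inequality gives a bound on the value of feedback that is asymptotically exact for weak information. The results rest on an identity that replaces the Kalman filter by a linear system with multiplicative noise.

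## 1. Introduction

An advertiser allocates a budget, observes conversions, and never sees the state of the market. Mussi, Metelli and Restelli (2023) model this as a Dynamical Linear Bandit (DLB), in which both the hidden dynamics and the reward are linear. Their first theorem shows that a constant action is optimal among all history-dependent policies. Their algorithm depends on this fact, since it holds each action until the system settles and then compares steady states. They point to linearity as the reason why closed-loop policies are useless here, although they are essential in linear-quadratic-Gaussian (LQG) control.

Two features of their motivating application are not linear. The return on a conversion advertisement depends on the current awareness, which is a product of action and state. Spending also has diminishing returns. With these terms, the learner can vary its action to sense the hidden state and then act on what it finds. One would like to know when this pays, because that is where the bandit approach stops being adequate.

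This is a question of dual control in the sense of Feldbaum (1960). The posterior covariance depends on the actions, the separation principle is unavailable, and the Bellman equation lives on a space of means and covariance matrices. A perturbation argument can test small departures from the constant action. The difficulty is to exclude large adaptive ones. We show that the test for small departures is already exact.

**Contributions.** Section 2 gives a necessary and sufficient condition for an uninformative constant action to be optimal, for all state and action dimensions (Theorem 2.4). The condition extends to LQG control with bilinear sensors. The closest earlier result that we know is a sufficient condition for a scalar problem (Maynard-Zhang et al., 2026). Section 3 shows that the value of feedback has an essential singularity at the threshold, and identifies its constant (Theorem 3.3). It then treats informative constant actions and draws the consequences for regret. All proofs are in Appendix A.

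**Notation.** We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $\rho(\cdot)$ for the spectral radius. For a random sequence $u=(u_t)_{t\le T}$, let $\|u\|^2=\sum_t\mathbb E|u_t|^2$. Constants $c>0$ and those in $O(\cdot)$ may depend on the system, but not on the horizon.

## 2. Setting

### 2.1. Problem Formulation

At round $t$ the learner chooses $u_t\in\mathcal U\subseteq\mathbb R^d$ and observes only the reward $y_t$:
$$
x_{t+1}=Ax_t+Bu_t+\epsilon_t,\qquad y_t=\langle\omega,x_t\rangle+\langle\theta,u_t\rangle+r(x_t,u_t)+\eta_t,
$$
$$
r(x,u)=u^\top Cx-\tfrac12u^\top Ru .
$$
The state $x_t\in\mathbb R^n$ is hidden and $R$ is symmetric. The noises $\epsilon_t\sim N(0,W)$ and $\eta_t\sim N(0,\sigma^2)$ are independent of each other and over time. We write $\gamma=\sigma^{-2}$ for the precision of the reward. The DLB equations are the case $C=0$, $R=0$.

**Assumption 2.1 (Stability).** $\rho(A)<1$.

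Fix $\bar\rho\in(\rho(A),1)$, and let $S=ASA^\top+W$ be the stationary state covariance.

**Assumption 2.2 (Concavity).** For some $\mu>0$ and all complex $z$ with $|z|=1$,
$$
M(z):=R-C(zI-A)^{-1}B-\big[C(zI-A)^{-1}B\big]^*\succeq\mu I .
$$
The action $u^\circ\in\mathbb R^d$ with the largest steady-state reward lies in the interior of $\mathcal U$.

The first condition says that the total reward is strongly concave in the action sequence. It ensures that any improvement on $u^\circ$ must come from feedback, and not from a predetermined oscillation.

**Policies and Performance.** Let $\mathcal H_t$ be generated by $y_1,\dots,y_{t-1}$ and an independent random seed. A policy $\pi$ chooses square-integrable, $\mathcal H_t$-measurable actions. Set
$$
J(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ey_t,\qquad J^*=\sup_\pi J(\pi).
$$
The system starts from its stationary law under $u^\circ$. Its parameters are known, except in Section 3.3.

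**Centering.** Translating the action, state and reward preserves the form of the model. We may therefore assume that $u^\circ=0$ and that its value is zero. Thus **$J^*\ge0$ is the value of feedback**.

The optimality of $u^\circ$ now reads $\theta=-B^\top\lambda$, where $\lambda=(I-A)^{-\top}\omega$. The linear part of the reward equals $\langle\lambda,x_t-Ax_t-Bu_t\rangle$, so it telescopes in expectation.

Write $x_t=\bar x_t+\tilde x_t$. The part $\bar x_{t+1}=A\bar x_t+Bu_t$, with $\bar x_1=0$, is known. The part $\tilde x$ is a stationary Gaussian process that the actions do not affect. Parseval's identity gives
$$
\sum_{t\le T}r(\bar x_t,u_t)\le-\frac\mu2\sum_{t\le T}|u_t|^2. \tag{1}
$$
Hence a policy with $J(\pi)>-\infty$ has $\|u\|^2=O(T)$, and the linear part does not contribute to $J(\pi)$. Observing $y_t$ is equivalent to observing
$$
\zeta_t=\sqrt\gamma\,\langle\omega+C^\top u_t,\tilde x_t\rangle+\xi_t,\qquad \xi_t:=\eta_t/\sigma. \tag{2}
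$$

We call an instance **confounded** if $\omega=0$ after centering. The best constant action then reveals nothing about the state. This holds whenever the original reward has no linear terms. It also describes extremum seeking, where the slope of the reward at the operating point drifts unobserved.

In confounded instances, all information must be paid for. By contrast, if $CA^jS\omega\ne0$ for some $j\ge1$, the constant action yields a free forecast of $Cx_{t+j}$. A response of small amplitude $a$ then earns order $a$ and costs order $a^2$, so $J^*>0$ at every noise level. Section 3.2 bounds the gain in that case.

### 2.2. The Shadow State

Let $D=ASC^\top$. Define the *shadow state* by
$$
m_1=0,\qquad m_{t+1}=Am_t+Bu_t+\sqrt\gamma\,\xi_t\,(AS\omega+Du_t). \tag{3}
$$
The learner cannot compute $m_t$, because it does not observe $\xi_t$.

**Lemma 2.3 (Shadow Identity).** *Under every policy, $\mathbb E[x_t\mid\mathcal H_t]=\mathbb E[m_t\mid\mathcal H_t]$. Consequently,*
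$$
\sum_{t\le T}\mathbb E\,r(x_t,u_t)=\mathcal Q_\gamma(u):=\sum_{t\le T}\mathbb E\,r(m_t,u_t).
$$

Equation (3) involves only the prior covariance $S$, and the action-dependent posterior covariance has disappeared. Revealing $\xi$ to the learner turns the maximization of $\mathcal Q_\gamma$ into a fully observed linear-quadratic problem, which gives an upper bound. When $\omega=0$, this problem is homogeneous, so the sign of its value can be tested with arbitrarily small actions. For small actions, $\zeta_t\approx\xi_t$, and the learner nearly does observe $\xi$. The relaxation therefore preserves the sign.

### 2.3. Optimal Policy

For a symmetric $n\times n$ matrix $P$, consider the inequality
$$
\mathcal M_\gamma(P):=\begin{pmatrix}P-A^\top PA&-(C+B^\top PA)^\top\\-(C+B^\top PA)&R-B^\top PB-\gamma D^\top PD\end{pmatrix}\succeq0. \tag{4}
$$
Let $\gamma_c=\sigma_c^{-2}$ be the supremum of those $\gamma\ge0$ for which (4) has a solution. It can be found by bisection over semidefinite programs.

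**Theorem 2.4 (Exact Threshold).** *Consider a confounded instance satisfying Assumptions 2.1 and 2.2.*

1. *If $\gamma\le\gamma_c$, the constant action $u^\circ$ is optimal among all policies, at every finite horizon and in average reward.*
2. *If $\gamma>\gamma_c$, then $J^*>0$. A positive average reward is attained with actions in any prescribed neighborhood of $u^\circ$.*

*Moreover, $\gamma_c>0$, and $\gamma_c<\infty$ exactly when $CA^jSC^\top\ne0$ for some $j\ge1$.*

The threshold does not depend on $\mathcal U$. If any probing strategy is profitable, an arbitrarily small one is profitable too.

Two cases have closed forms. For $d=1$, $B=0$ and any $n$,
$$
\sigma_c=\frac2R\Big(\sum_{j\ge1}(CA^jSC^\top)^2\Big)^{1/2}. \tag{5}
$$
For $n=d=1$ and any $B$,
$$
\sigma_c=\frac{2|A|\,C^2\,W}{(1-A^2)^{3/2}\sqrt{M(1)M(-1)}}. \tag{6}
$$

The argument does not require the observation to be the reward.

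**Corollary 2.5 (LQG with Bilinear Sensors).** *Under Assumption 2.1, consider the long-run average of the cost $\frac12(|x_t|_Q^2+|u_t|_{R_0}^2)$, with $Q\succeq0$ and $R_0\succ0$. The controller observes $u_t^\top C_ix_t+\eta_t^i$ for finitely many $i$, with independent $N(0,\sigma^2)$ noises. Let $P_0=A^\top P_0A+Q$ and $D_i=ASC_i^\top$. Zero control is optimal if and only if $\gamma\le\gamma_c$, where (4) is formed with*
$$
C=-B^\top P_0A,\qquad R=R_0+B^\top P_0B,\qquad \sum_iD_i^\top PD_i\ \text{ in place of }\ D^\top PD .
$$

## 3. The Value of Feedback

Assumptions 2.1 and 2.2 remain in force. Whenever (4) is feasible, it has a least solution $P=P_\gamma\succeq0$ (Lemma A.1). This solution satisfies
$$
\binom mu^{\!\top}\mathcal M_\gamma(P)\binom mu=|u-Fm|_{\bar R}^2,\qquad \bar R=R-B^\top PB-\gamma D^\top PD, \tag{7}
$$
for some matrix $F$. When $\omega=0$, the feedback $u=Fm$ multiplies the shadow state at each round by an independent copy of
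$$
G=A_F+\sqrt\gamma\,\xi\,DF,\qquad A_F=A+BF,\quad \xi\sim N(0,1).
$$
Second moments then evolve by $\mathcal L(\Sigma)=\mathbb E[G\Sigma G^\top]$.

### 3.1. Behavior at the Threshold

In this subsection, $P,F,\bar R,G,\mathcal L$ are taken at $\gamma=\gamma_c$.

**Definition 3.1.** A confounded instance is *regular* if the following hold:

- $\gamma_c<\infty$, and (4) is feasible at $\gamma_c$.
- $\bar R\succ0$ and $\rho(A_F)<1$.
- There are $X,Y\succ0$ such that $\mathcal L^k(\Sigma)\to\operatorname{tr}(Y\Sigma)X$ for every symmetric $\Sigma$.

**Proposition 3.2.** *For all $n$ and $d$, Lebesgue-almost every admissible $(A,B,C,R,W)$ gives a regular confounded instance. For $n=d=1$, every confounded instance with $ACW\ne0$ is regular.*

Let $Z(m)=|m|_Y^2$ and $N=B^\top YA_F+\gamma_cD^\top YDF$. Let $\Pi_k$ be a product of $k$ independent copies of $G$. Define
$$
\alpha=\operatorname{tr}(N^\top\bar R^{-1}NX),\qquad \beta=\gamma_c\operatorname{tr}(F^\top D^\top PDFX),
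$$
$$
\mathfrak h=\lim_{k\to\infty}\frac1k\,\mathbb E\big[Z(\Pi_km)\log Z(\Pi_km)\big]\qquad\text{for any $m$ with }Z(m)=1 .
$$
Lemma A.3 shows that the limit exists and that all three numbers are positive.

**Theorem 3.3 (Infinite-Order Transition).** *For a regular instance with $\gamma=\gamma_c(1+\delta)$,*
$$
J^*=\exp\Big(-\frac{K+o(1)}{\sqrt\delta}\Big)\quad\text{as }\delta\downarrow0,\qquad\text{where}\quad K=\frac{\pi\,\mathfrak h}{\sqrt{\alpha\beta}} .
$$

*Proof sketch.* A profitable policy must stay close to $u=Fm$. Under this feedback, $Z(m_t)$ is a martingale, and its mean is carried by rare paths on which $\log Z$ grows at rate $\mathfrak h$. Building up and winding down this process over $T$ rounds costs a fraction $\pi^2/(\alpha T^2)$ of its total energy $\sum_t\mathbb EZ(m_t)$. The excess precision returns a fraction $\beta\delta$. Profit therefore requires about $\pi/\sqrt{\alpha\beta\delta}$ rounds, during which the rare paths grow by $e^{\mathfrak hT}$. They cannot usefully exceed the scale of the true state, so they must start at $e^{-\mathfrak hT}$. The full proof is in Appendix A.3. ∎

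The value of feedback thus vanishes faster than every power of $\delta$. The policy that attains this rate acts in bursts. Each burst starts from a tiny perturbation, amplifies it according to the observed rewards, and reaches a useful size only rarely.

For $n=d=1$ and $B=0$, the critical gain is $F=2C/R$, twice the myopic gain. In this case,
$$
K=\frac{\pi\,\mathbb E[G^2\log G^2]}{1-A^2},\qquad G\sim N(A,1-A^2).
$$
For slow dynamics, $|A|\to1$, this constant tends to $2\pi$.

### 3.2. Informative Constant Actions

Now let $\omega$ be arbitrary, with $\theta$ determined by centering. The threshold $\gamma_c$ does not involve $\omega$. Write $J^*(\omega)$ for the value of feedback.

**Theorem 3.4.** *Suppose $\gamma<\gamma_c$, and put $P=P_\gamma$ and $k=AS\omega$. Then*
$$
J^*(\omega)\le\bar J(\omega):=\frac\gamma2\,k^\top Pk+\frac{\gamma^2}2\,k^\top PD\big(M(1)-\gamma D^\top PD\big)^{-1}D^\top Pk ,
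$$
*and $J^*(s\omega)=s^2\bar J(\omega)+o(s^2)$ as $s\to0$. If instead $\gamma>\gamma_c$, then $\liminf_{\omega\to0}J^*(\omega)>0$.*

Below the threshold, the value of feedback disappears with the free information. Above it, probing pays for itself. When $C=0$, we have $P=0$ and $\bar J=0$, which is the open-loop property of Mussi et al. in the presence of an action cost.

### 3.3. Regret Analysis

Suppose now that the learner knows only a compact action set $\mathcal U$, in uncentered coordinates. Its expected regret is $TJ^*-\sum_{t\le T}\mathbb Ey_t$.

**Corollary 3.5.** *Consider a confounded instance.*

1. *If $\gamma\le\gamma_c$, an algorithm that changes its action $O(d^2)$ times has regret $O(\sqrt T)$. It needs no knowledge of the system or its order.*
2. *If $\gamma>\gamma_c$, every algorithm that changes its action $o(T)$ times in expectation has linear regret.*

The second part covers every method that holds actions for increasingly long epochs, as DynLin-UCB does. On confounded instances, (4) marks exactly where such methods can compete with the optimal policy.

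## 4. Related Works

**Bandits with Hidden Dynamics.** Mussi et al. (2023) prove that a constant action is optimal for linear rewards. Choi et al. (2025) and Hwang et al. (2026) study the bilinear reward $u_t^\top Cx_t$ and measure regret against open-loop action sequences. Theorem 2.4 decides when such a benchmark is the true optimum, once an action cost makes the problem concave. It does not cover their models without that cost.

**Dual Control.** Sattar et al. (2026) review quadratic control from bilinear observations. The closest work is that of Maynard-Zhang et al. (2026), who compare open-loop, certainty-equivalent and optimal control under action-dependent observations. Their Theorem 3 gives a scalar low-information condition under which no policy beats open-loop control by more than a constant. Our criterion is necessary as well as sufficient, and it holds in all dimensions.

Wang, Ju and Hjalmarsson (2026) study the optimality of certainty equivalence with a fixed unknown parameter. Jia (2026) finds the exact region in which zero control is minimax in a continuous-time adaptive control problem. In economics, Radner and Stiglitz (1984) show that a little information may be worth less than its cost. Keller and Rady (1999) find two regimes of experimentation around a confounding action when demand switches between two hidden states. We know of no earlier counterpart of Theorem 3.3 in dual control.

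**Techniques.** For fixed actions, the formula behind Lemma 2.3 is the classical expression of a Gaussian posterior mean through smoothed residuals (Kimeldorf and Wahba, 1970; Koopman, 1993). We use it under adaptive actions as an information relaxation, in the spirit of Brown, Smith and Sun (2010).

Inequality (4) is a dissipation inequality for multiplicative noise, and Lemma A.1 is a version of standard theory (Willems, 1971; Ait Rami and Zhou, 2000). For $B=0$, it has the form of Lehner's (1999) formula for norms of free operators. The constant $\mathfrak h$ is a relative entropy rate for a measure of the kind introduced by Kusuoka (1989). Singularities of the form $e^{-K/\sqrt\delta}$ occur in the Kosterlitz–Thouless transition and in killed branching random walks (Gantert, Hu and Shi, 2011). The sine-shaped profile in our proof is familiar from that literature and from Brunet and Derrida (1997).

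## 5. Discussion and Conclusions

A constant action can be exactly optimal for a nonlinear reward. In confounded instances, one matrix inequality decides the matter, and feedback acquires value through a transition of infinite order.

Our results have three limitations. The reward is affine in the hidden state and the noise is Gaussian, both of which are used in Lemma 2.3. For $\omega\ne0$, we obtain a bound and its asymptotic sharpness, but not a criterion for every instance. Finally, we neither compute nor learn the optimal policy far above the threshold.

## References

- Ait Rami, M. and Zhou, X. Y. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. *IEEE Trans. Automatic Control*, 2000.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Brown, D. B., Smith, J. E., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
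- Brunet, É. and Derrida, B. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 1997.
- Choi, S., Sattar, Y., Jedra, Y., Fazel, M., and Dean, S. Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208, 2025.
- Evans, D. E. and Høegh-Krohn, R. Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*, 1978.
- Feldbaum, A. A. Dual control theory I. *Automation and Remote Control*, 1960.
- Gantert, N., Hu, Y., and Shi, Z. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.
- Hwang, T., Choi, H., Ann, H., and Oh, M. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.
- Jia, C. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.
- Keller, G. and Rady, S. Optimal experimentation in a changing environment. *Review of Economic Studies*, 1999.
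- Kimeldorf, G. and Wahba, G. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Ann. Math. Statist.*, 1970.
- Koopman, S. J. Disturbance smoother for state space models. *Biometrika*, 1993.
- Kusuoka, S. Dirichlet forms on fractals and products of random matrices. *Publ. RIMS*, 1989.
- Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- Maynard-Zhang, L., Choi, S., Sattar, Y., Jedra, Y., Dean, S., and Fazel, M. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.
- Mussi, M., Metelli, A. M., and Restelli, M. Dynamical linear bandits. *ICML*, 2023.
- Radner, R. and Stiglitz, J. E. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.
- Sattar, Y., Jedra, Y., Strässer, R., Allgöwer, F., Fazel, M., and Dean, S. Learning and control beyond linearity: towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.
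- Wang, Y., Ju, Y., and Hjalmarsson, H. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.
- Willems, J. C. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automatic Control*, 1971.

## A. Proofs and Derivations

### A.1. Proofs of Section 2

**Proof of Lemma 2.3.** Write $\tilde x_s=L_sv$ for $s\le t$, where $v$ is a standard Gaussian vector. Then $L_tL_s^\top=A^{t-s}S$. The vectors $g_s=\sqrt\gamma(\omega+C^\top u_s)$ are $\mathcal H_t$-measurable. By (2), the conditional density of $v$ given $\mathcal H_t$ is proportional to
$$
\exp\Big(-\tfrac12|v|^2-\tfrac12\sum_{s<t}(\zeta_s-g_s^\top L_sv)^2\Big).
$$
The gradient of its logarithm has conditional mean zero. Since $\zeta_s-g_s^\top L_sv=\xi_s$, this gives
$$
\mathbb E[v\mid\mathcal H_t]=\sum_{s<t}L_s^\top g_s\,\mathbb E[\xi_s\mid\mathcal H_t].
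$$
Multiply by $L_t$, and note that $m_t=\bar x_t+\sum_{s<t}A^{t-s}Sg_s\xi_s$. The reward identity follows because $r$ is affine in $x$ and $u_t$ is $\mathcal H_t$-measurable. ∎

A *shadow control* is a square-integrable sequence $(u_t)_{t\le T}$ adapted to a filtration $(\mathcal F_t)$ such that $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Every policy gives one: let $\mathcal F_t$ be generated by the seed, the whole process $\tilde x$, and $\xi_1,\dots,\xi_{t-1}$. A shadow control is *canonical* if $u_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ alone.

Let $\omega=0$. By (1), (3) and stability, there is a quadratic form $\mathcal B$ such that
$$
\mathcal Q_\gamma=\mathcal Q_0+\sqrt\gamma\,\mathcal B,\qquad \mathcal Q_0(u)\le-\tfrac\mu2\|u\|^2,\qquad |\mathcal Q_0(u)|+|\mathcal B(u)|=O(\|u\|^2). \tag{8}
$$
If $m'$ is the successor of $m$ under action $u$, expansion gives
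$$
2r(m,u)+\mathbb E|m'|_P^2-|m|_P^2=-\binom mu^{\!\top}\mathcal M_\gamma(P)\binom mu. \tag{9}
$$

**Lemma A.1.** *Let $\omega=0$.*

*(a) If (4) is feasible, then $\mathcal Q_\gamma\le0$ on all shadow controls. There is a least solution $P_\gamma\succeq0$, and it satisfies (7).*

*(b) If $\gamma<\gamma_c$, then (4) is feasible, $\bar R\succ0$ and $\rho(\mathcal L)<1$.*

*(c) We have $\gamma_c>0$. If $\gamma>\gamma_c$, some canonical control has $\mathcal Q_\gamma>0$.*

*Proof.* (a) A solution has $P\succeq A^\top PA$, hence $P\succeq0$. Summing (9) gives $\mathcal Q_\gamma\le0$.

Define $v_0=0$ and $v_{j+1}(m)=\sup_u\{r(m,u)+\mathbb Ev_j(m')\}$. By induction, these are quadratic forms, and $v_j\le v_{j+1}\le\frac12|\cdot|_P^2$ for every solution $P$. Their limit $\frac12|\cdot|_{P_\gamma}^2$ satisfies the Bellman equation by monotone convergence. Thus the form $\mathcal M_\gamma(P_\gamma)$ has minimum zero over $u$ for each $m$. Choosing a minimizer linear in $m$ gives (7).

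(b), (c) Call $\gamma$ *coercive* if $\mathcal Q_\gamma(u)\le-c\|u\|^2$ on canonical controls of all horizons. We first show that a coercive $\gamma$ satisfies the conclusions of (b).

Suppose $v_j=\frac12|\cdot|_{P^{(j)}}^2$ is attained by linear feedback. Start at $m=0$, play one arbitrary action, and then follow that feedback. Coercivity gives
$$
R-B^\top P^{(j)}B-\gamma D^\top P^{(j)}D\succeq2cI.
$$
So $v_{j+1}$ is also attained by linear feedback. Starting from $m$ adds $O(|m|\|u\|)$ to the total reward. The optimal control therefore satisfies
$$
0\le v_{j+1}(m)\le O(|m|\|u\|)-c\|u\|^2.
$$
It follows that $\|u\|=O(|m|)$ and $v_{j+1}(m)=O(|m|^2)$, uniformly in $j$. The forms converge to a solution of (4) with $\bar R\succ0$, and the gains converge to $F$. By Fatou's lemma, the feedback $u=Fm$ has $\sum_t\mathbb E|u_t|^2<\infty$ from every initial state. Hence $\sum_t\mathbb E|m_t|^2<\infty$, and $\rho(\mathcal L)<1$.

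By (8), all small $\gamma$ are coercive, so $\gamma_c>0$. Also by (8), if $\mathcal Q_{\gamma'}\le0$ on canonical controls, then every $\gamma<\gamma'$ is coercive. Together with (a), this proves (b). It also shows that such a $\gamma'$ is at most $\gamma_c$, which proves (c). ∎

The next lemma turns a small shadow control into a policy. It allows any $\omega$.

**Lemma A.2.** *Let $\phi$ be a canonical control of horizon $T$, with $|\phi_t|\le b$ and $|\omega|\le b$. Suppose that $\phi_t=0$ unless $\max_{s<t}|\xi_s|\le L$, where $L\ge1$. If $b^2L^3T$ is below a sufficiently small constant, then for every $T'\ge1$, some policy with actions bounded by $b$ satisfies*
$$
(T+T')\,J(\pi)\ge\mathcal Q_\gamma(\phi)-O\big(b^2L^3T+\bar\rho^{\,T'}\big)\big(\|\phi\|^2+T|\omega|^2\big).
$$
*The constants are uniform in $\omega$ and for bounded $\gamma$.*

*Proof.* Play $u_t=\phi_t(\zeta_1,\dots,\zeta_{t-1})$, which is feasible for small $b$. Fix $t$ and a value of $\zeta=(\zeta_s)_{s<t}$ with $u_t\ne0$, so that $|\zeta|^2\le L^2T$. With $g_s$ as above, let
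$$
\Gamma=\big(g_s^\top\operatorname{Cov}(\tilde x_s,\tilde x_{s'})\,g_{s'}\big)_{s,s'<t}.
$$
Stability gives $0\preceq\Gamma\preceq O(b^2)I$. Integrate out $\tilde x$ at this fixed $\zeta$. The density of the observations at $\zeta$ equals the $N(0,I+\Gamma)$ density there, and
$$
\mathbb E[\tilde x_t\mid\mathcal H_t]=\sum_{s<t}A^{t-s}Sg_s\big[(I+\Gamma)^{-1}\zeta\big]_s .
$$
The density is $1+O(b^2L^2T)$ times the standard Gaussian density. Also, $|(I+\Gamma)^{-1}\zeta-\zeta|=O(b^2L\sqrt T)$. Replacing $\Gamma$ by zero in both places gives the shadow reward of $\phi$ at round $t$. The error is
$$
O(b^2L^3T)\;\mathbb E\Big[|\phi_t|\sum_{s\le t}\bar\rho^{\,t-s}\big(|\phi_s|+|\omega|\big)\Big].
$$
Summing over $t$ gives the first error term. The density comparison also gives $\|u\|^2\le2\|\phi\|^2$.

Repeat this episode forever, with $T'$ rounds of zero action between episodes. Each episode uses only its own observations $\zeta$. Since $\tilde x$ is stationary, all episodes have the same marginal law. Their rewards interact only through $\bar x$. By Cauchy–Schwarz, this contributes $O(\bar\rho^{\,T'})\|\phi\|^2$ per episode. ∎

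**Proof of Theorem 2.4.** Here $\omega=0$ and $\theta=0$, so the total expected reward is $\mathcal Q_\gamma(u)$.

Let $\gamma\le\gamma_c$, and regard the actions of a policy as a fixed shadow control. Lemma A.1 gives $\mathcal Q_{\gamma'}(u)\le0$ for all $\gamma'<\gamma$. Letting $\gamma'\uparrow\gamma$ in (8) proves part 1.

Let $\gamma>\gamma_c$, and take a canonical $\phi$ with $\mathcal Q_\gamma(\phi)>0$. By continuity in $L^2$, we may take each $\phi_t$ bounded and compactly supported. Apply Lemma A.2 to $a\phi$, with $T'$ large and $a$ small. This proves part 2.

If $CA^jD=0$ for all $j\ge0$, then $\mathcal B=0$ and $\gamma_c=\infty$. Otherwise, take $u_1=v$ and $u_{j+2}=\xi_1CA^jDv$, with all other actions zero. Then $\mathcal B(u)=|CA^jDv|^2$, which is positive for suitable $j$ and $v$. Hence $\gamma_c<\infty$. ∎

**Derivation of (5) and (6).** For $B=0$, $d=1$ and $\bar R>0$, equation (7) reads $P=A^\top PA+C^\top C/\bar R$. Thus
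$$
R=\bar R+\gamma\bar R^{-1}\sum_{j\ge1}(CA^jSC^\top)^2.
$$
A positive root exists exactly when $\sigma$ is at least the value in (5).

For $n=d=1$, the determinant of (4) is
$$
-\big[B^2+\gamma(1-A^2)D^2\big]P^2+\big[(1-A^2)R-2ABC\big]P-C^2 .
$$
The coefficient of $P$ is $\frac12(1-A^2)(M(1)+M(-1))>0$. The discriminant is
$$
(1-A^2)^2M(1)M(-1)-4\gamma(1-A^2)C^2D^2,
$$
which gives (6). ∎

**Proof of Corollary 2.5.** With the stated $C$ and $R$, the expected cost of round $t$ equals
$$
\tfrac12\operatorname{tr}(P_0W)-\mathbb E\,r(x_t,u_t)+\tfrac12\mathbb E\big[|x_t|_{P_0}^2-|x_{t+1}|_{P_0}^2\big].
$$
The last term telescopes. Its sum is bounded for policies with bounded actions. For any policy of finite average cost, $\sum_{t\le T}\mathbb E|x_t|^2=O(T)$, so the sum is bounded along a subsequence.

Moreover, $M(z)=R_0+[(zI-A)^{-1}B]^*Q(zI-A)^{-1}B\succ0$. The preceding proofs never use that the sensor and the reward share the matrix $C$. They apply with $\xi_tD$ replaced by $\sum_i\xi_t^iD_i$. ∎

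### A.2. Proof of Proposition 3.2

Use $S$ in place of $W$ as a coordinate, and let $\nu$ be the dimension of the space of tuples $(A,B,S,C,R)$. Discard the instances where $A$ is singular, $(A,C)$ is unobservable, or $(A,D)$ is uncontrollable. These lie in a proper algebraic set. To see that it is proper, take $A$ diagonal with distinct nonzero entries, $S=I$, and all entries of $C$ equal to one. The remaining instances have $\gamma_c<\infty$.

*Step 1: the critical solution.* For $\gamma<\gamma_c$, the matrix $P_\gamma$ is nondecreasing in $\gamma$, and (4) gives
$$
(A^jD)^\top P_\gamma A^jD\preceq D^\top P_\gamma D\preceq R/\gamma .
$$
By controllability, $P_\gamma$ stays bounded as $\gamma\uparrow\gamma_c$. Its limit $P$ is the least solution at $\gamma_c$.

Suppose $\bar R\succ0$ at $\gamma_c$. Then the gains converge, so $\rho(\mathcal L)\le1$. If $\rho(\mathcal L)<1$, solve $Y'-\mathcal L^*Y'=I$. The derivative of $\mathcal M_{\gamma_c}$ in the direction $Y'$ is positive definite on the kernel $\{u=Fm\}$ of (7). Hence $\mathcal M_{\gamma_c}(P+sY')\succ0$ for small $s>0$, which contradicts the definition of $\gamma_c$. Therefore $\rho(\mathcal L)=1$ and $\rho(A_F)\le1$.

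In all cases, (7) gives
$$
P=A^\top PA+F^\top\bar RF,\qquad C=\bar RF-B^\top PA,\qquad R=\bar R+B^\top PB+\gamma_cD^\top PD. \tag{10}
$$
For $n=d=1$, the condition $C\ne0$ forces $F^2\bar R>0$. Then $A_F^2+\gamma_cD^2F^2=1$ with $DF\ne0$, so the instance is regular.

*Step 2: a sufficient condition.* Suppose $\bar R\succ0$. Call the instance *good* if $A_F$ has distinct eigenvalues and nonzero trace, and $DF$ has no zero entry in an eigenbasis of $A_F$. Then $A_F$ and $DF$ have no common nontrivial invariant subspace in $\mathbb C^n$.

We use the Perron–Frobenius theorem of Evans and Høegh-Krohn (1978). Suppose the matrices $K_i$ have no common nontrivial invariant subspace, and $\Sigma\mapsto\sum_iK_i\Sigma K_i^*$ has spectral radius one. Then $1$ is a simple eigenvalue, with positive definite left and right eigenvectors. Either it is the only eigenvalue of modulus one, or $\mathbb C^n$ is a direct sum of at least two subspaces that all the $K_i$ shift cyclically.

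The second alternative would give $\operatorname{tr}A_F=0$. So $\mathcal L^k$ converges as in Definition 3.1. If $A_Fv=\lambda v$ with $v\ne0$, then
$$
(1-|\lambda|^2)\,v^*Yv=\gamma_c(DFv)^*Y(DFv)>0.
$$
Thus $\rho(A_F)<1$, and good instances are regular.

*Step 3: dimension count.* By (10), the instance is a rational function of $(A_F,B,S,F,\bar R,\gamma_c)$, which has $\nu+1$ coordinates. Semialgebraic maps do not increase dimension (Bochnak et al., 1998, Section 2.8). It suffices to show that the exceptional tuples have codimension at least two.

If $\bar R$ is singular, we may choose the columns of $F$ in its range. This loses at least one dimension in $\bar R$ and one in $F$.

Now let $\bar R\succ0$. We claim that $C^\top Fv\ne0$ whenever $A_Fv=\lambda v$ and $v\ne0$. By (10), $C^\top F=P-A^\top PA_F$. So $C^\top Fv=0$ would give $(I-\lambda A^\top)Pv=0$, and hence $Pv=0$. Then (10) gives $Fv=0$, $Av=\lambda v$ and $Cv=0$, contradicting observability.

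If $A_F$ has distinct eigenvalues, the entries of $DF$ in its eigenbasis are $w_i^*A\,S\,C^\top Fv_j$, where $w_i$ and $v_j$ are left and right eigenvectors. The vectors on both sides of $S$ are nonzero and do not depend on $S$. Each entry is therefore a nonzero linear function of the symmetric matrix $S$.

The matrices $A_F$ with a repeated eigenvalue or zero trace form a cone of codimension at least one. It follows that failing to be good is a condition of codimension at least one, not involving $\gamma_c$. The additional condition $\rho(A_F)=1$ raises the codimension to at least two. If instead $\rho(A_F)<1$, then $\gamma_c$ is a root of the nonzero polynomial $\gamma\mapsto\det(I-\mathcal L)$. This also removes a second dimension. ∎

### A.3. Proof of Theorem 3.3

Here $P,F,\bar R,G,\mathcal L$ are taken at $\gamma_c$. Constants do not depend on $\delta$ or on the policy. Regularity gives $\operatorname{tr}(XY)=1$ and $\mathbb EZ(Gm)=Z(m)$. Define
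$$
\mathcal Tf(m)=\mathbb Ef(Gm),\qquad H_k(m)=\mathbb E\Big[Z(\Pi_km)\log\frac{Z(\Pi_km)}{Z(m)}\Big],\qquad H_k(0)=0.
$$
Each $H_k$ is $C^1$ and homogeneous of degree two. The martingale property gives
$$
H_{j+k}=H_j+\mathcal T^jH_k. \tag{11}
$$

**Lemma A.3.** *$H_k/k$ converges to a constant $\mathfrak h$, uniformly on $\{Z=1\}$. Moreover, $\alpha,\beta,\mathfrak h>0$.*

*Proof.* Let $\bar Z_k=\operatorname{tr}(Y\Pi_kX\Pi_k^\top)$ and $Z(m)=1$. Both $Z(\Pi_km)$ and $\bar Z_k$ have mean one. Since $X\succ0$, we have $Z(\Pi_km)=O(\bar Z_k)$. Hence
$$
0\le\mathbb E\big[Z(\Pi_km)\log\big(Z(\Pi_km)/\bar Z_k\big)\big]=O(1).
$$
So, uniformly in $k$, the function $H_k$ differs by $O(Z)$ from the quadratic form $m^\top\Psi_km:=\mathbb E[Z(\Pi_km)\log\bar Z_k]$. Fix $k$. By (11) and the convergence of the powers of $\mathcal L$,
$$
H_t(m)/t=\operatorname{tr}(\Psi_kX)/k+O(1/k)+o(1)\qquad(t\to\infty),
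$$
uniformly on $\{Z=1\}$. Since $k$ is arbitrary, the uniform limit exists.

Take $k$ with $Z(A_F^km)<1$ on $\{Z=1\}$. If $Z(\Pi_km)=1$ almost surely, then $\Pi_km$ is a bounded polynomial in Gaussian variables. It is then constant and equal to $A_F^km$, a contradiction. Strict convexity of $z\log z$ and compactness give $H_k\ge cZ$. By (11), $\mathfrak h\ge c/k$.

If $N=0$, then $u=Fm$ minimizes $\mathbb EZ(m')$ over $u$. Comparing with $u=0$ gives $Y\preceq A^\top YA$, which contradicts stability. So $\alpha>0$.

By (10), $\ker P$ is $A$-invariant and lies in $\ker F$. Thus $\mathcal L^k(vv^\top)\to0$ for $v\in\ker P$, which forces $P\succ0$. Also $DF\ne0$, because $\rho(A_F)<1=\rho(\mathcal L)$. So $\beta>0$. ∎

Put $w=u-Fm$. At $\gamma=\gamma_c(1+\delta)$, equations (7) and (9) give
$$
2r(m,u)+\mathbb E|m'|_P^2-|m|_P^2=\delta\gamma_c|Du|_P^2-|w|_{\bar R}^2. \tag{12}
$$
Moreover, $m'=Gm+e$, where
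$$
e=(B+\sqrt\gamma\,\xi D)w+(\sqrt\gamma-\sqrt{\gamma_c})\,\xi DFm .
$$
Averaging over $\xi$ gives
$$
\mathbb E\langle Gm,Ye\rangle=w^\top Nm+O\big(\delta|m|(|m|+|w|)\big). \tag{13}
$$

#### Upper Bound

Take any policy and horizon $T$ with $V:=\frac1T\sum_{t\le T}\mathbb Ey_t>0$. Set $u_t=0$ for $t>T$, and write
$$
\overline{\mathbb E}[f]=\frac1T\sum_{t\ge1}\mathbb Ef_t,\qquad \mathcal E=\overline{\mathbb E}[Z(m)].
$$
Since $m_1=0$ and $m_t$ decays geometrically after $T$,
$$
\overline{\mathbb E}[f(m')-f(m)]=0\qquad\text{whenever }f(m)=O(|m|^2). \tag{14}
$$
Summing (12) gives $2V=\overline{\mathbb E}[\delta\gamma_c|Du|_P^2-|w|_{\bar R}^2]$. Since $V>0$, for small $\delta$ this implies
$$
V+\overline{\mathbb E}|w|^2+\overline{\mathbb E}|e|^2=O(\delta\mathcal E). \tag{15}
$$

*Step 1: very small and very large states carry little energy.* For $z>0$,
$$
\overline{\mathbb E}[Z\mathbf 1\{Z\le z\}]=O(z). \tag{16}
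$$
Indeed, the first $T$ rounds contribute at most $z$. Later rounds contribute a geometric series, starting when $Z$ first falls to $z$ or below.

For large states we use that the learner observes only $\mathcal H_t$. Let $\hat x_t=\mathbb E[\tilde x_t\mid\mathcal H_t]$ and $\hat w_t=\mathbb E[w_t\mid\mathcal H_t]$. Lemma 2.3 gives
$$
u_t=F\bar x_t+(F\hat x_t+\hat w_t),\qquad \bar x_{t+1}=A_F\bar x_t+B(F\hat x_t+\hat w_t).
$$
Thus $u$ is a stable causal filter of $F\hat x+\hat w$. For $t\le T$, split $u=u^{(1)}+u^{(2)}$ into the parts driven by $F\hat x$ and by $\hat w$. Set both parts to zero afterwards, and let $m^{(1)},m^{(2)}$ be their shadow states.

By Jensen's inequality, every moment of $\hat x_t$ is bounded by that of $\tilde x_t$. Hence $\overline{\mathbb E}|m^{(1)}|^q=O_q(1)$ for every $q\ge1$. By (15), $\overline{\mathbb E}|m^{(2)}|^2=O(\delta\mathcal E)$. Since $Z(m)\le4\max_iZ(m^{(i)})$,
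$$
\overline{\mathbb E}[Z\mathbf 1\{Z>z\}]=O(\delta\mathcal E)+O_q(z^{-q}). \tag{17}
$$

*Step 2: averaging over directions.* Let $\ell(m)=\sqrt\delta\log Z(m)$ and $\Lambda=\log(Z(Gm)/Z(m))$. Products involving $\Lambda$ are read as zero when $Gm=0$. By homogeneity,
$$
\mathbb E[Z(Gm)(1+\Lambda^2)]=O(Z(m)). \tag{18}
$$
Let $\chi$ be bounded and Lipschitz, and let $f$ be $C^1$ and homogeneous of degree two. The function $\chi(\ell)f$ has gradient $O(|m|)$. Apply (14) to it. Replace $m'$ by $Gm$ using (15), and then $\chi(\ell(Gm))$ by $\chi(\ell(m))$ using (18). We obtain
$$
\overline{\mathbb E}[\chi(\ell)(\mathcal Tf-f)]=O(\sqrt\delta\,\mathcal E).
$$
The same holds for each $\mathcal T^if$. Suppose that $\frac1k\sum_{i<k}\mathcal T^if$ converges to a constant $\bar f$, uniformly on $\{Z=1\}$. Letting $\delta\to0$ and then $k\to\infty$ gives
$$
\overline{\mathbb E}[\chi(\ell)f]=\bar f\;\overline{\mathbb E}[\chi(\ell)Z]+o(\mathcal E). \tag{19}
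$$
This applies to $f_\alpha=|Nm|_{\bar R^{-1}}^2$, to $f_\beta=\gamma_c|DFm|_P^2$, and to $H_1$. Their limits are $\alpha$, $\beta$ and $\mathfrak h$.

*Step 3: a test function.* Fix a smooth, compactly supported $p:\mathbb R\to\mathbb R$, and let $\Phi=\sqrt\delta\,p(\ell)Z$. Then
$$
\nabla\Phi=2\big(\sqrt\delta\,p(\ell)+\delta p'(\ell)\big)Ym,\qquad \nabla^2\Phi=O(\sqrt\delta).
$$
Taylor's formula at $Gm$, with $\ell=\ell(m)$, gives
$$
\Phi(m')=\Phi(Gm)+2\sqrt\delta\,p(\ell)\langle Gm,Ye\rangle+O\big(\delta(1+|\Lambda|)|Gm||e|+\sqrt\delta\,|e|^2\big).
$$
Since $\mathcal TZ=Z$, equation (18) also gives $\mathcal T\Phi-\Phi=\delta p'(\ell)H_1+O(\delta^{3/2}Z)$. Apply (14) to $\Phi$. Using (13), (15), (18) and Cauchy–Schwarz,
$$
0=\overline{\mathbb E}\big[2\sqrt\delta\,p(\ell)\,w^\top Nm+\delta p'(\ell)H_1\big]+O(\delta^{3/2}\mathcal E).
$$
Add this to $2V=\overline{\mathbb E}[\delta f_\beta-|w|_{\bar R}^2]+O(\delta^{3/2}\mathcal E)$. Completing the square in $w$ and applying (19) yields
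$$
0<\frac{2V}\delta\le\overline{\mathbb E}\big[\big(\beta+\alpha p(\ell)^2+\mathfrak h\,p'(\ell)\big)Z\big]+o(\mathcal E). \tag{20}
$$

*Step 4: conclusion.* Fix $0<K'<K$. The equation $\mathfrak hp'=-(\beta+\varepsilon)-\alpha p^2$ is solved by a tangent function on an interval of length $\pi\mathfrak h/\sqrt{\alpha(\beta+\varepsilon)}$. For small $\varepsilon>0$, this length exceeds $K'+\varepsilon$. We may therefore choose $p$ to solve the equation on $[-K',\varepsilon]$.

The coefficient of $Z$ in (20) equals $-\varepsilon$ on that interval and is bounded elsewhere. By (16) and (17),
$$
\varepsilon\mathcal E\le O\big(e^{-K'/\sqrt\delta}\big)+O_q\big(e^{-q\varepsilon/\sqrt\delta}\big)+o(\mathcal E).
$$
Take $q\ge K'/\varepsilon$. For small $\delta$, we get $\mathcal E=O(e^{-K'/\sqrt\delta})$. By (15), the same bound holds for $V$, uniformly over policies and horizons. Hence $\limsup_{\delta\downarrow0}\sqrt\delta\log J^*\le-K$.

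#### Lower Bound

Fix $\tau>\pi/\sqrt{\alpha\beta}$ and $\mathfrak h<\mathfrak h_1<\mathfrak h_2$. Let $T=\lceil\tau/\sqrt\delta\rceil$.

*Step 1: a profitable shadow control.* Choose a smooth $g\ge0$, compactly supported in $(0,1)$, such that $\psi=g^4$ satisfies
$$
\int_0^1(\psi')^2<\alpha\beta\tau^2\int_0^1\psi^2. \tag{21}
$$
Such a $g$ is obtained by cutting off $\sin^{1/4}(\pi x)$ sufficiently near the endpoints. Put
$$
\psi_t=\psi(t/T)+1/T,\qquad p_t=\alpha^{-1}(\psi_{t+1}/\psi_t-1).
$$
Since $g^3/(g^4+1/T)\le T^{1/4}$, we have $p_t=O(T^{-3/4})$. Also, $p_t=0$ for $t\le cT$.

Fix $v$ with $|Bv|_Y^2+\gamma_c|Dv|_Y^2=1$. Define the canonical control
$$
u_1=v/T,\qquad u_t=(F+p_t\bar R^{-1}N)\,m_t\quad(2\le t\le T).
$$
Let $\Sigma_t=\mathbb E[m_tm_t^\top]$ and $E_t=\operatorname{tr}(Y\Sigma_t)$. For $t\ge2$,
$$
\Sigma_{t+1}/E_{t+1}=\mathcal L(\Sigma_t/E_t)+O(T^{-3/4}).
$$
The powers of $\mathcal L$ decay geometrically on the hyperplane $\operatorname{tr}(Y\,\cdot)=0$. Therefore $\Sigma_t/E_t=X+O(T^{-3/4}+e^{-ct})$. By (13),
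$$
E_{t+1}/E_t=1+2\alpha p_t+O(T^{-3/2})=(\psi_{t+1}/\psi_t)^2\big(1+O(T^{-3/2})\big).
$$
Since $E_2=(1+o(1))\psi_2^2$, it follows that $E_t=(1+o(1))\psi_t^2$ uniformly for $2\le t\le T+1$.

Now sum (12). The first round and the terminal state contribute $O(T^{-2})$, so
$$
\begin{aligned}
2\mathcal Q_\gamma(u)&=(1+o(1))\,\beta\delta\sum_t\psi_t^2-\frac{1+o(1)}\alpha\sum_t(\psi_{t+1}-\psi_t)^2+O(T^{-2})\\
&=\frac1{\alpha T}\Big(\alpha\beta\tau^2\int_0^1\psi^2-\int_0^1(\psi')^2+o(1)\Big).
\end{aligned}
$$
By (21), $\mathcal Q_\gamma(u)\ge c/T$. Also, $\|u\|^2=O(T)$.

*Step 2: truncation.* By Lemma A.3, fix $k$ with $\max_{Z=1}H_k<k\mathfrak h_1$. Uniformly on $\{Z=1\}$,
$$
\mathbb EZ(\Pi_km)^{1+s}=1+sH_k(m)+O(s^2).
$$
Fix $s>0$ so small that the maximum of this expression is strictly below $e^{sk\mathfrak h_1}$. By continuity, for small $\delta$ the same bound holds for any $k$ consecutive steps of our feedback. Hence $\mathbb EZ(m_t)^{1+s}=O(e^{s\mathfrak h_1T})$ for all $t\le T$. Define
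$$
\phi_t=u_t\,\mathbf 1\big\{Z(m_t)\le e^{\mathfrak h_2T}\big\}\,\mathbf 1\Big\{\max_{j<t}|\xi_j|\le T\Big\},
$$
where $m_t$ is still the state of the untruncated control. By the moment bound, the first indicator removes $O(Te^{-s(\mathfrak h_2-\mathfrak h_1)T})$ from $\|u\|^2$. The second fails with probability at most $2Te^{-T^2/2}$, so by Hölder's inequality it removes $O(e^{-cT^2})$. Thus $\|\phi-u\|=O(e^{-cT})$, and (8) gives $\mathcal Q_\gamma(\phi)\ge c/T$.

*Step 3: implementation.* Apply Lemma A.2 to $a\phi$, with
$$
a=T^{-4}e^{-\mathfrak h_2T/2},\qquad L=T'=T,\qquad b=O(T^{-4}).
$$
The error is $O(a^2T^{-3})$, while $\mathcal Q_\gamma(a\phi)\ge ca^2/T$. Therefore $J^*\ge cT^{-10}e^{-\mathfrak h_2T}$. Letting $\mathfrak h_2\downarrow\mathfrak h$ and $\tau\downarrow\pi/\sqrt{\alpha\beta}$ gives $\liminf_{\delta\downarrow0}\sqrt\delta\log J^*\ge-K$. ∎

**The scalar constant.** For $n=d=1$ and $B=0$, the derivation of (5) gives $\bar R=\gamma_cD^2P=R/2$ and $F=2C/R$. Also, $\gamma_cD^2F^2=1-A^2$. With $X=Y=1$, we obtain $\beta=(1-A^2)P$ and $\alpha=(1-A^2)/P$. Finally, $\mathbb E[G^2\log G^2]\sim\frac12\operatorname{Var}(G^2)\sim2(1-A^2)$ as $|A|\to1$.

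### A.4. Proofs of Sections 3.2 and 3.3

**Proof of Theorem 3.4.** Let $\gamma<\gamma_c$ and $w=u-Fm$. For general $\omega$, equations (3) and (7) give
$$
2r(m,u)+\mathbb E|m'|_P^2-|m|_P^2=\gamma|k|_P^2+2\gamma k^\top PDu-|w|_{\bar R}^2. \tag{22}
$$
Evaluating (7) at $m=(I-A)^{-1}Bu$ shows that
$$
\big|u-F(I-A)^{-1}Bu\big|_{\bar R}^2=u^\top\big(M(1)-\gamma D^\top PD\big)u. \tag{23}
$$
This form is positive definite. Indeed, if it vanishes at $u$, then $u=Fm$ and $A_Fm=m$, whereas $\rho(A_F)<1$ by Lemma A.1.

Take a policy with $J(\pi)>-\infty$. Let $\bar u$ and $\bar m$ be the averages of $\mathbb Eu_t$ and $\mathbb Em_t$ over $t\le T$. Since $\|u\|^2=O(T)$, we have $\bar u=O(1)$ and $\bar m=(I-A)^{-1}B\bar u+o(1)$. Sum (22), and use $P\succeq0$, Jensen's inequality and (23):
$$
\frac2T\mathcal Q_\gamma(u)\le\gamma|k|_P^2+2\gamma k^\top PD\bar u-\bar u^\top\big(M(1)-\gamma D^\top PD\big)\bar u+o(1).
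$$
The maximum over $\bar u$ is $2\bar J(\omega)+o(1)$, which proves the upper bound.

Let $\bar u_*$ be the maximizer, and put $w_*=\bar u_*-F(I-A)^{-1}B\bar u_*$. The canonical control $u_t=Fm_t+w_*$ has bounded second moments, because $\rho(\mathcal L)<1$. Its mean tends to $\bar u_*$. By (22), its shadow reward is $T\bar J(\omega)+o(T)$.

Choose $T'$ large and then $T\gg T'$. Approximate this control in $L^2$ by a bounded, compactly supported $\phi$. The shadow reward is homogeneous of degree two in $(\phi,\omega)$. Applying Lemma A.2 to $(s\phi,s\omega)$ gives $\liminf_{s\to0}s^{-2}J^*(s\omega)\ge\bar J(\omega)$.

If $\gamma>\gamma_c$, keep the control $a\phi$ and the gap $T'$ from the proof of Theorem 2.4. The bound of Lemma A.2 is continuous in $\omega$ and positive at $\omega=0$. ∎

**Proof of Corollary 3.5.** (1) By Theorem 2.4, the optimum is the maximum of the steady-state reward $J(u)$. This is a quadratic with Hessian $-M(1)\preceq-\mu I$. Choose $\binom{d+2}2$ points of $\mathcal U$ whose values determine a quadratic. Hold each for $\lceil\sqrt T\rceil$ rounds, interpolate the average rewards by $\hat J$, and commit to a maximizer $\hat u$ of $\hat J$ on $\mathcal U$.

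By stability, the error $\varepsilon$ in the coefficients of $\hat J$ satisfies $\mathbb E\varepsilon^2=O(T^{-1/2})$. Since $\hat J(\hat u)\ge\hat J(u^\circ)$,
$$
\tfrac\mu2|\hat u-u^\circ|^2\le J(u^\circ)-J(\hat u)\le O(\varepsilon)\,|\hat u-u^\circ| .
$$
The loss per committed round is therefore $O(\varepsilon^2)$. Each change of action adds a transient of total expected size $O(1)$. The regret is $O(\sqrt T)$.

(2) Work in centered coordinates. By (1), the total expected reward is at most $\sum_t\mathbb E[u_t^\top C\tilde x_t]$. For fixed $j$ and $t>j$, stability and Cauchy–Schwarz give
$$
\mathbb E[u_t^\top C\tilde x_t]\le O(\bar\rho^{\,j})+O\big(\mathbb P(u_t\ne u_{t-j})^{1/2}\big).
$$
With $o(T)$ expected changes, the last term averages to zero. Letting $j\to\infty$, the total reward is at most $o(T)$. The regret is at least $(J^*-o(1))T$, and $J^*>0$ by Theorem 2.4. ∎
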